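# GreedySlice: Solving multiobjective mixed integer linear programs via greedy certification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adelgren and Bennett bound by $n+s_1+g+2$ the number of single objective MILPs that their slice problem exploitation method solves on a biobjective problem with $n$ Pareto slices, $s_1$ segments and $g$ gaps. We treat any number $p$ of objectives, assuming rational data, bounded objectives and exactly solved slice problems.

Our method solves at most $n+1+\kappa p^2\ln(3\Delta^2)$ MILPs, none of which has a new variable. Here $\Delta$ bounds the numerators and denominators of the slice vertices, and $\kappa$ is the least number of convex regions that certify the Pareto set. Every method that sees the instance only through convex scalarizations and slice problems needs $\kappa$ MILPs on an instance with the same slice Pareto sets. For fixed $p\ge3$, every such method needs $\Omega((n+\kappa)\log\Delta/\log\log\Delta)$ MILPs on some instance.

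For $p=2$ the saving can be nearly quadratic, and a variant with one extra binary variable never exceeds $n+s_1+g+2$. Our rule for choosing the MILPs is finite but not efficient. For fixed $p$, a variant with polynomial overhead solves $n+O(N\log\Delta)$ MILPs, where $N$ is the number of simplices in the weakly nondominated frontier.

## KEYWORDS

Multiobjective, Mixed integer programming, Objective space search, Slice problem, Oracle complexity

## 1. Introduction

We study how many single objective mixed integer linear programs (MILPs) are needed to compute the Pareto set of

$$\min_x\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in X_I, \tag{1}$$

where $f$ is linear and $X_I$ consists of the points of a polyhedron whose subvector $x^{\mathbb Z}$ is integral. We assume that the data are rational, that $X_I\neq\emptyset$, and that $f$ is bounded on $X_I$.

Fixing $x^{\mathbb Z}$ gives a multiobjective linear program, called a *slice problem*. For $p=2$, Adelgren and Bennett [1, Proposition 5] bound the number of MILPs solved by their slice problem exploitation method (SPEM) by

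$$n+s_1+g+2. \tag{2}$$

Here $n$ counts the distinct slice Pareto sets that meet the Pareto set, $s_1$ counts its segments, and $g$ counts the gaps between its consecutive pieces.

Other biobjective methods include [2, 14] and the boxed line method [11], one variant of which has a bound linear in the number of segments. Exact algorithms for larger $p$ appear in [6, 12, 13]. For pure integer problems, one subproblem per nondominated point and one per local upper bound suffice [9]. Fewer subproblems are needed if the whole nonconvex search region is built into each of them, using a growing set of binary variables [15] or nonlinear constraints [6]. Like SPEM, our basic method only adds linear constraints on the objective values.

We replace the term $s_1+g+2$ by a multiple of the size $\kappa$ of a smallest certificate. Section 2 defines $\kappa$, the coefficient bound $\Delta$, and the class of objective space methods. As in [1], slice problems are solved exactly and are not counted. Our results are as follows.

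1. For every $p$, at most $n+1+\kappa p^2\ln(3\Delta^2)$ MILPs suffice (Proposition 4).
2. For $p=2$ we have $\kappa\le s_1+g+2$. With one extra binary variable, a single algorithm attains both our bound and (2) (Proposition 5). On a family where (2) is of order $m^2$, our bound is $O(m\log m)$ (Section 4).
3. For every instance, every objective space method needs at least $\kappa$ MILPs on an instance with the same slice Pareto sets (Proposition 6).
4. For these methods and fixed $p\ge3$, the factor $\log\Delta$ is necessary up to a factor $\log\log\Delta$, even with randomization (Proposition 7).
5. For fixed $p$, at most $n+O(N\log\Delta)$ MILPs with $O(1)$ added rows suffice, where $N$ counts the simplices of the weakly nondominated frontier. The remaining work is polynomial in $N$, $\log\Delta$ and the size of the Pareto slices (Proposition 8).

To our knowledge, no published bound for mixed integer problems with general $p$ and subproblems of this kind is linear in $\kappa$ or $N$.

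The upper bounds use the analysis of greedy set covering [8, 10]. Comparing an algorithm with a best certificate is an idea from exact learning [7] and instance optimality [5]. Two observations make it effective here. A feasible MILP can always be charged to a new Pareto slice. Also, a missing part of the Pareto set is always witnessed by a single simplex, so the loss is the encoding length of one simplex and not that of the whole frontier.

## 2. Definitions and Notation

Let $Y=f(X_I)$. Let $\mathcal{ND}(\cdot)$ denote the componentwise minimal points of a set, and put $Y_N=\mathcal{ND}(Y)$. For a feasible integer vector $z$, define

$$Y_z=\{f(x):x\in X_I,\ x^{\mathbb Z}=z\},\qquad \mathcal P(z)=\mathcal{ND}(Y_z),\qquad Q_z=\mathcal P(z)+\mathbb R^p_{\ge0}.$$

A slice is *Pareto* if $\mathcal P(z)$ meets $Y_N$. Let $n$ be the number of distinct sets $\mathcal P(z)$ with this property, and let $n^*\le n$ be the least number of them that cover $Y_N$. Put

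$$D=Y+\mathbb R^p_{\ge0}=Y_N+\mathbb R^p_{\ge0},\qquad D_S=\bigcup_{z\in S}Q_z .$$

A set $G$ is a *lower set* if $G-\mathbb R^p_{\ge0}=G$.

By Cramer's rule, the vertices of the polytopes $Y_z$ have denominators bounded independently of $z$. Hence there are finitely many distinct $Y_z$. Conversely, every finite family of rational polytopes is the family of slice images of some instance, with one binary variable per polytope.

Fix an integer $\Delta\ge2$, and call a point *$\Delta$-rational* if each coordinate is $a/b$ with integers $|a|\le\Delta$ and $1\le b\le\Delta$. An instance has *parameter* $\Delta$ if $Y\subseteq[-\Delta,\Delta]^p$ and all vertices of all $Q_z$ are $\Delta$-rational. Standard determinant bounds give such a $\Delta$ with $\log\Delta$ polynomial in the input length.

A *test simplex* is the convex hull of $p$ points that are $\Delta$-rational. The points need not be distinct or affinely independent. The family $\mathcal T$ of test simplices satisfies

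$$\ln|\mathcal T|\le H:=p^2\ln(3\Delta^2).$$

A *certificate* is a family of convex sets, all disjoint from $D$, whose union meets every test simplex not contained in $D$. Let $\kappa$ be the least size of a certificate. In particular, $\kappa$ is at most the size of any family of convex sets with union $\mathbb R^p\setminus D$.

An *objective space method* is given $p$ and $\Delta$, and accesses the instance only through problems

$$\min\{\psi(f(x)):x\in X_I\},$$

where $\psi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is a polyhedral convex function of its choice. It either learns that the value is $+\infty$, or receives $f(x)$ and $\mathcal P(x^{\mathbb Z})$ for an optimal $x$. At the end it returns the nondominated points of the sets received. It must return $Y_N$ on every instance with parameter $\Delta$, however ties are broken.

This model includes weighted sum, $\epsilon$-constraint and Chebyshev problems with arbitrary bounds on the objectives, and hence all MILPs of SPEM. It excludes tabu constraints and additional integer variables.

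## 3. The Greedy Slice Method

The method rests on the following fact.

$$\text{Every } y\in Y_N \text{ lies in a test simplex contained in } Y. \tag{3}$$

Indeed, $y$ is a minimal point of some $Q_z$. The face of $Q_z$ having $y$ in its relative interior is bounded, since otherwise a small step against a recession direction would give a dominating point. This face has dimension at most $p-1$, and its vertices are $\Delta$-rational points of $Y_z$. Carathéodory's theorem gives (3).

For a rational polyhedron $G$ that is a lower set, we use the following form of the hybrid scalarization [4]:

$$\mathrm{MILP}(G):\qquad\min\Big\{\sum_{k=1}^p f_k(x):\ f(x)\in G,\ x\in X_I\Big\}. \tag{4}$$

Algorithm 1 keeps the set $S$ of slices found so far. It also keeps the list $\mathcal L$ of test simplices that could still witness a missing Pareto point.

**Algorithm 1** GreedySlice.
Input: An instance of (1) with parameter $\Delta$.
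Output: $Y_N$.

1. Set $S=\emptyset$ and $\mathcal L=\mathcal T$.
2. **while** $\mathcal L\ne\emptyset$ **do**
3. &emsp;Among the convex sets disjoint from $D_S$, choose a set $C$ meeting the most members of $\mathcal L$.
4. &emsp;Obtain a polyhedron $G$ from $C$ by Proposition 1, and solve $\mathrm{MILP}(G)$.
5. &emsp;**if** it has an optimal solution $x$ **then** compute $\mathcal P(x^{\mathbb Z})$, add $x^{\mathbb Z}$ to $S$, and delete from $\mathcal L$ the members contained in $D_S$.
6. &emsp;**else** delete from $\mathcal L$ the members that meet $G$.
7. Return $\mathcal{ND}(\bigcup_{z\in S}\mathcal P(z))$.

One region may follow distant parts of the frontier and certify them together. The next section shows how much this can save.

## 4. An Illustrative Example

Let $p=2$ and $m\ge3$. Divide $[0,m^2]$ into the blocks $[im,(i+1)m]$, $0\le i<m$. Let $c$ be the concave piecewise linear function interpolating $-mw^2$ at the ends of the blocks, and let $c_i$ be its affine piece on block $i$. Let slice $i$ be the convex hull of the points

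$$\big(im+j,\ c(im+j)+j(j-m)\big),\qquad j=0,\dots,m .$$

Joining all these points in order gives the graph of a strictly decreasing function $\varphi\le c$, which is convex on each block. This graph is $Y_N$. Thus $n=m$, $s_1=m^2$ and $g=0$, and we may take $\Delta=m^5$. The bound (2) is $m^2+m+2$, and any method that certifies one segment at a time solves at least $m^2$ MILPs.

The $j$th segment of block $i$ lies on the line

$$\ell_{ij}(w)=c_i(w)+(2j-1-m)(w-im)-j(j-1).$$

At distance $t\ge1$ from block $i$ we have $c_i-c\ge2m^2t$ and $\ell_{ij}-c_i\ge-m^2-mt$. Hence $\ell_{ij}\ge c\ge\varphi$ there. On block $i$, convexity gives $\ell_{ij}\le\varphi$.

So, for $2\le j\le m-1$, the concave function $\min_i\ell_{ij}$ is at most $\varphi$ and equals it on the $j$th segment of every block. The region strictly below this function, over $[0,m^2]$, certifies $m$ segments at once.

To these $m-2$ regions add the $2m$ regions below the remaining segments, and the half-planes $y_1<0$ and $y_2<-m^5$. Their union is $\mathbb R^2\setminus D$, so $\kappa\le3m$. By Proposition 4, Algorithm 1 solves $O(m\log m)$ MILPs.

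## 5. Theoretical Results

We begin with the subproblems and with correctness. We then count the MILPs and prove the lower bounds.

**Proposition 1.** *Let $C$ be a convex set disjoint from $D_S$. There is a rational polyhedron*

$$G=\{y:\lambda_z^\top y\le\beta_z\ \text{for all } z\in S\},\qquad\lambda_z\ge0,$$

*that is disjoint from $D_S$ and meets every test simplex that $C$ meets.*

*Proof.* Choose a point of $C$ in each test simplex that it meets, and let $K$ be the convex hull of these points. We may assume $K\neq\emptyset$. For $z\in S$, strict separation gives $\lambda_z$ with

$$\max_{y\in K}\lambda_z^\top y<\min_{y\in Q_z}\lambda_z^\top y,$$

and necessarily $\lambda_z\ge0$. Both sides are continuous in $\lambda_z\ge0$, so $\lambda_z$ can be taken rational. Choose a rational $\beta_z$ strictly between the two sides. □

Whether such a $G$ meets a given subfamily of $\mathcal T$ is a first-order question over the reals, and hence decidable [3]. A rational $G$ can then be found by enumeration. Thus lines 3 and 4 select $G$ in finite time, using only the slices already found.

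**Proposition 2.** *Let $G$ be a finite union of rational polyhedral lower sets, disjoint from $D_S$. If $\mathrm{MILP}(G)$ is infeasible, then $G\cap D=\emptyset$. Otherwise every optimal $x$ satisfies $f(x)\in Y_N\setminus D_S$, and so reveals a new Pareto slice.*

*Proof.* A lower set that meets $D$ also meets $Y$, which proves the first statement. A point of $Y$ dominating $f(x)$ would lie in $G$ and have a smaller coordinate sum, so $f(x)\in Y_N$. Since $f(x)\notin D_S$, the set $\mathcal P(x^{\mathbb Z})$ differs from every $\mathcal P(z)$ with $z\in S$. □

**Proposition 3.** *Algorithm 1 terminates and returns $Y_N$.*

*Proof.* By Proposition 2, at most $n$ of the MILPs are feasible. Every member of $\mathcal L$ has a point outside $D_S$, so $C$ meets at least one member. Each infeasible MILP therefore shortens $\mathcal L$, and the algorithm terminates.

Suppose that $y\in Y_N\setminus D_S$ at termination, and take a test simplex with $y\in\sigma\subseteq Y$ by (3). Line 5 never deleted $\sigma$, because $y\notin D_S$. Line 6 never deleted it, because $\sigma\subseteq Y$. This contradicts $\mathcal L=\emptyset$. Hence $D_S=D$, and the output is $Y_N$. □

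**Proposition 4.** *For every $p$, Algorithm 1 solves at most*

$$n+1+\kappa\,p^2\ln(3\Delta^2)$$

*MILPs. Each has the variables of (1) and at most $n$ additional rows.*

*Proof.* It remains to count the infeasible MILPs. Let $\mathcal T^*$ consist of the test simplices not contained in the final set $D$, and put $u=|\mathcal L\cap\mathcal T^*|$. The algorithm does not know $u$, but $u$ never increases.

Consider an iteration in which $\mathrm{MILP}(G)$ is infeasible. Then $G\cap D=\emptyset$, so every member of $\mathcal L$ met by $G$ belongs to $\mathcal T^*$. In particular, $u\ge1$ and $\kappa\ge1$.

Some set of a smallest certificate meets at least $u/\kappa$ members of $\mathcal L$. This set is disjoint from $D\supseteq D_S$, so it was eligible on line 3. Hence $G$ also meets at least $u/\kappa$ members, and line 6 reduces $u$ to at most $(1-1/\kappa)u$.

Just before the $j$th infeasible MILP we therefore have $1\le u\le|\mathcal T|e^{-(j-1)/\kappa}$. Thus $j\le1+\kappa H$. □

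For two objectives, this bound can be combined with (2).

**Proposition 5.** *Let $p=2$ and $K=\min\{s_1+g+2,\ 1+\kappa H\}$. Then $\kappa\le s_1+g+2$. Moreover, $Y_N$ can be computed with at most $n+2K+1$ MILPs of the form (4), or with at most $n+K$ MILPs that each have at most one additional binary variable.*

*Proof.* For $S\neq\emptyset$, traverse the polygonal curve $\partial D_S$ from upper left to lower right. It starts with a vertical ray and ends with a horizontal ray. Its other maximal edges are horizontal, vertical or of negative slope. Define the *zones* of $D_S$ to be:

- the open half-planes to the left of the first ray and below the last ray;
- the quadrant $c-\mathbb R^2_{>0}$, for each corner $c$ where a horizontal edge is followed by a vertical edge;
- the set $\tilde e-\mathbb R^2_{>0}$, for each sloped edge $e$, where $\tilde e$ is the largest interval of the line through $e$ that contains $e$ and misses $\operatorname{int}D_S$.

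The zones are open convex lower sets disjoint from $D_S$. They also cover its complement. To see this, move from $y\notin D_S$ in direction $(1,1)$ to $\partial D_S$. Then move right along a horizontal edge or up along a vertical edge. One reaches a sloped edge or a corner of the stated kind, unless one is on one of the two rays.

Next we count the zones of $D$. The relative interiors of its sloped edges are nondominated, so there are at most $s_1$ such edges. Each corner of the stated kind lies in a gap between consecutive pieces of $Y_N$. Different corners lie in different gaps, because the lower end of a vertical edge is nondominated. So $D$ has at most $s_1+g+2$ zones, which bounds $\kappa$.

A zone of $D_S$ that misses $D$ is also a zone of $D$. Indeed, its closure misses $\operatorname{int}D$, so the edges or ray defining it lie in $\partial D$. In the third case, $\tilde e$ remains maximal because $\operatorname{int}D_S\subseteq\operatorname{int}D$.

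Now modify every iteration after the first, which is feasible because $G=\mathbb R^2$. Choose a zone $Z$ meeting a member of $\mathcal L$, and obtain $G'$ from $Z$ by Proposition 1. Use $G\cup G'$ in place of $G$. Since $Y$ is bounded, one binary variable models this union.

If the MILP is infeasible, then $Z$ misses $D$. Otherwise $Z$ would contain a point of $Y_N$, and by (3) the set $G'$ would meet a test simplex contained in $Y$. So $Z$ is a zone of $D$. After line 6 it meets no member of $\mathcal L$, and it is never chosen again. Hence at most $s_1+g+2$ MILPs are infeasible. The proofs of Propositions 3 and 4 still apply, which gives the bound $n+K$.

To avoid the binary variable, use only one of $G$ and $G'$, switching after each infeasible MILP. The numbers of infeasible MILPs of the two kinds differ by at most one, and each obeys its own bound. Their sum is therefore at most $2K+1$. □

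We turn to lower bounds. The *saturation* of an instance has new continuous variables $y$, constraints $f(x)\le y\le\Delta\mathbf 1$, and objective vector $y$. It has the same sets $\mathcal P(z)$, and hence the same $Y_N$, $n$, $n^*$ and $\kappa$. Its image is $D\cap[-\Delta,\Delta]^p$.

**Proposition 6.** *On the saturation of any instance, every objective space method solves at least $\max\{n^*,\kappa\}$ MILPs. A method using only nondecreasing functions $\psi$ does so on the instance itself.*

*Proof.* Each MILP reveals at most one slice, which gives the bound $n^*$. Let the MILPs have functions $\psi_j$ and optimal values $v_j\le+\infty$, and put

$$C_j=\{y\in[-\Delta,\Delta]^p:\psi_j(y)<v_j\}.$$

Under either hypothesis these convex sets are disjoint from $D$.

Suppose that they all miss a test simplex $\sigma\not\subseteq D$. Add a slice with image $\sigma$. The new instance has parameter $\Delta$ and a different Pareto set, but every answer remains valid for it. This contradicts correctness. Hence the $C_j$ form a certificate. □

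When $n=n^*$, Algorithm 1 is thus within a factor $H+2$ of every method covered by Proposition 6, instance by instance.

A method tailored to one instance can finish on it with $n+\kappa$ MILPs. It solves (4) with $G=y-\mathbb R^p_{\ge0}$ for rational points $y\in D\setminus D_S$ until $D_S=D$. It then checks a smallest certificate using Proposition 1, and reverts to Algorithm 1 after any unexpected answer. The next result shows that, for $p\ge3$, no single method achieves $O(n+\kappa)$ on all instances.

**Proposition 7.** *Fix $p\ge3$ and let $\Delta$ be sufficiently large. For every objective space method, possibly randomized but always correct, there are an instance with parameter $\Delta$ and a tie-breaking rule for which the expected number of MILPs is*

$$\Omega\!\left((n+\kappa)\frac{\log\Delta}{\log\log\Delta}\right).$$

*Proof.* First let $p=3$. We build a frontier with many hiding places, of which one MILP can inspect at most two. One place hides a smaller copy of the construction, and so on. The levels must be discovered one after another, but they can be certified simultaneously.

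Throughout the proof, $\|\cdot\|$ is the maximum norm. For an integer $M\ge3$, put

$$W=M^6,\quad r=\frac1{100M},\quad d=\frac r{4W},\quad\rho=\frac d{16M^2},\quad\varepsilon=\frac{\rho^2}{1000},\quad E=[-2M^2,2M^2]^2 .$$

*Step 1: one level.* For $1\le i,j\le M$, let

$$a_i=(i,i^2),\qquad L_{ij}(w)=w_2-(i+j)w_1+ij .$$

Then $L_{ij}(a_k)=(k-i)(k-j)$, and $L_{ij}$ is $3M$-Lipschitz. For distinct $i,j,k$, let

$$b_{ijk}=\tfrac13(a_i+a_j+a_k)+(0,\tfrac16).$$

At this point every $L_{i'j'}$ takes a value in $\frac16+\frac13\mathbb Z$, and so has absolute value at least $\frac16$. At the centroid of the triangle $a_ia_ja_k$, the functions $L_{ij},L_{ik},L_{jk}$ have absolute value at least $\frac13$, so the shift preserves their signs. The triangle therefore contains the square of radius $1/(18M)>r$ about $b_{ijk}$.

Consider the squares of radius $r$ about the points $a_i$ and the distinct points $b_{ijk}$. They are disjoint and lie in the interior of $E$. Define

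$$\pi_a(w)=2\big(\|w-a\|/r-1\big),\qquad \ell_{is}(w)=-1+L_{ii}(w)+(w_1-i)^2-(w_1-i-sd)^2$$

for $1\le s\le W$. Each $\ell_{is}$ is affine and $3M$-Lipschitz. Since $3Mr=0.03$ and $sd\le r/4$, we have

$$|\ell_{is}+1|\le0.04\ \text{ on the square about }a_i,\qquad \ell_{is}\ge-0.04\ \text{ on the square about }a_j,\ j\ne i. \tag{5}$$

Define $\gamma:\mathbb R^2\to[-2,0]$ to be

- $\pi_b$ on the square about $b=b_{ijk}$,
- $\max\{\pi_{a_i},\ell_{i1},\dots,\ell_{iW}\}$ on the square about $a_i$,
- $0$ elsewhere.

It is $200M$-Lipschitz, and it is convex on each square.

Let *face* $(i,s)$ be the convex polygon in the square about $a_i$ on which $\gamma=\ell_{is}$. Put $c_{is}=a_i+(sd,0)$, and call $c_{is}+\rho E$ *site* $(i,s)$. This is a square of radius $d/8$ on which $\pi_{a_i}\le-4/3$, so it lies in face $(i,s)$. Its *column* is the convex set

$$\Gamma_{is}=\{(w,h):w\in c_{is}+\rho E,\ h\ge\gamma(w)-3\varepsilon\}.$$

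We claim that

$$\text{a convex set disjoint from the epigraph of }\gamma\text{ meets at most two columns.} \tag{6}$$

Suppose first that it contains $(w,h)\in\Gamma_{is}$ and $(w',h')\in\Gamma_{is'}$ with $s\ne s'$. Let $q(w)=-1+L_{ii}(w)+(w_1-i)^2$. At $w$ and $w'$ we have $\gamma\ge q-d^2/64$. At their midpoint $\bar w$ we have $\pi_{a_i}\le-4/3$, and so $\gamma\le q$. Since $|w_1-w_1'|\ge3d/4$,

$$\frac{h+h'}2\ge q(\bar w)+\frac{9d^2}{64}-\frac{d^2}{64}-3\varepsilon\ge\gamma(\bar w),$$

a contradiction.

Suppose next that it contains points of three columns with distinct first indices $i,j,k$. Their projections lie within distance $r$ of $a_i,a_j,a_k$, so the convex hull of the projections contains $b_{ijk}$. Their heights exceed $-2=\gamma(b_{ijk})$, again a contradiction. This proves (6).

*Step 2: nesting.* For a sequence $v_1,\dots,v_t$ of site indices, define

$$\varphi_\emptyset=\gamma,\qquad \varphi_{v_1\dots v_t}(w)=\gamma(w)+\varepsilon\,\varphi_{v_2\dots v_t}\big((w-c_{v_1})/\rho\big).$$

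This function has levels $1,\dots,t+1$. The affine map

$$(w,h)\mapsto\big(c_{v_1}+\rho w,\ \ell_{v_1}(c_{v_1}+\rho w)+\varepsilon h\big) \tag{7}$$

carries the graph of $\varphi_{v_2\dots v_t}$ over $E$ onto the graph of $\varphi_{v_1\dots v_t}$ over site $v_1$. We use it to define the squares, faces, sites and columns of deeper levels. By induction, each of these functions $\varphi$ takes values in $[-3,0]$, is $400M$-Lipschitz, and vanishes on $\partial E$.

Identify $(w,h)$ with the objective vector $(w_1,w_2,\,h-500M(w_1+w_2))$. Define an instance $\mathcal I_t$ as follows. One slice is $E\times\{0\}$. For each square of level $k\le t+1$, one slice is the convex hull of the graph of $\varphi_{v_1\dots v_{k-1}}$ over that square, on which this function is convex. Finally, saturate the instance.

Along the graph of $\varphi=\varphi_{v_1\dots v_t}$, the third objective strictly decreases in $w_1$ and in $w_2$. Hence, over $E$, the set $D$ is exactly the epigraph of $\varphi$.

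The instance $\mathcal I_M$ has $n=O(M^4)$. The vertices of the first level and the coefficients of (7) have numerators and denominators $M^{O(1)}$. So all $\mathcal I_t$ with $t\le M$ have parameter $\Delta$ once $\Delta\ge M^{c_0M}$, for an absolute constant $c_0$. We take the largest such $M$, so that $M=\Theta(\log\Delta/\log\log\Delta)$.

*Step 3: a small certificate.* For $\varphi=\varphi_{v_1\dots v_t}$, call a face of level $k\le t$ *free* if its first index differs from that of $v_k$. All faces of level $t+1$ are free.

Choose one free face on each level. We show by induction on $t$ that some concave $75M$-Lipschitz function $\chi\le\varphi$ on $\mathbb R^2$ equals $\varphi$ on all chosen faces.

The concave function $R_{ij}=1-25|L_{ij}|$ is positive on the squares about $a_i$ and $a_j$. It is less than $-2$ on all other squares of level 1. For $t=0$ and chosen face $(j,s)$, take $\chi=\min\{0,R_{jj},\ell_{js}\}$.

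For $t\ge1$, let $v_1=(i,s)$ and let $(j,s')$, with $j\neq i$, be the chosen face of level 1. Let $\chi'$ be the function obtained for $\varphi_{v_2\dots v_t}$, and put

$$\chi(w)=\min\Big\{0,\ R_{ij}(w),\ \ell_{js'}(w),\ \ell_{is}(w)+\varepsilon\chi'\big((w-c_{is})/\rho\big)\Big\}.$$

This function is concave and $75M$-Lipschitz. The first term is at most $\varphi$ outside the squares of level 1. The third is at most $\varphi$ on the square about $a_j$, the fourth on the square about $a_i$, and the second on all other squares of level 1. Hence $\chi\le\varphi$.

On the deeper chosen faces, the fourth term equals $\varphi\le-0.96$, and by (5) the other terms are at least $-0.04$. On face $(j,s')$, the third term equals $\varphi\le-0.96$. There the first two terms are nonnegative, and the fourth is at least

$$-0.04-3\varepsilon-\varepsilon\cdot75M\cdot4M^2/\rho>-0.54 .$$

This completes the induction.

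Each level has at most $MW$ free faces. So $MW$ convex sets of the form $\{(w,h):w\in E,\ h<\chi(w)\}$ cover everything strictly below the free faces of all levels.

On each level the following pieces remain:

- fewer than $W$ faces that are neither free nor indexed by $v_k$;
- $O(M^3)$ convex polygons belonging to the sides of the pyramids $\pi_a$;
- the parent face (or $E$, on level 1) minus $O(M^3)$ squares, which the lines through the sides of the squares cut into $O(M^6)$ convex polygons.

On each of these polygons $\varphi$ is affine, so one convex set covers the region strictly below it.

Five more convex sets cover the part of $\mathbb R^3\setminus D$ that does not lie over $E$. Two are the half-spaces $w_k<-2M^2$. The other three correspond to one or both coordinates of $w$ exceeding $2M^2$. In those cases the boundary of $D$ is affine, because $\varphi=0$ on $\partial E$. Altogether, $\mathcal I_M$ has $\kappa=O(M^7)$.

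*Step 4: discovery is slow.* Fix the random choices of the method, and choose $v_1,\dots,v_M$ independently and uniformly among the $M^7$ site indices. Break ties in favor of the slice of lowest level, then by a fixed order within the level, and then lexicographically in $f(x)$.

Suppose that a MILP with function $\psi$ has value $\nu$ on $\mathcal I_{t-1}$. The convex set

$$C=\{y\in[-\Delta,\Delta]^3:\psi(y)<\nu\}-\mathbb R^3_{\ge0}$$

misses the set $D$ of $\mathcal I_{t-1}$. Say that the MILP *probes* a site of level $t$ if $C$ meets its column. By (6) and (7), it probes at most two sites.

Before saturation, all slices of levels greater than $t$ lie in the column of $v_t$. Thus a MILP that does not probe $v_t$ has the same answer on $\mathcal I_{t-1},\mathcal I_t,\dots,\mathcal I_M$.

Put $\tau_0=1$. For $t\ge1$, let $\tau_t$ be the index of the first MILP that probes $v_t$ in the run on $\mathcal I_{t-1}$. It exists because the method is correct and $\mathcal I_{t-1}$ and $\mathcal I_t$ have different Pareto sets. The runs on $\mathcal I_{t-1},\dots,\mathcal I_M$ agree until MILP number $\tau_t$ has been posed.

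The column of $v_t$ contains all columns of level $t+1$. Hence the first $\tau_t-1$ MILPs of the run on $\mathcal I_t$ probe no site of level $t+1$. Given $v_1,\dots,v_t$, this run is fixed and $v_{t+1}$ is uniform. Therefore, for $0\le t<M$,

$$\mathbb E[\tau_{t+1}-\tau_t]\ge M^{-7}\sum_{j=0}^{M^7-1}\lfloor j/2\rfloor\ge\frac{M^7-3}4 .$$

The run on $\mathcal I_M$ has at least $\tau_M$ MILPs, and $\mathbb E\,\tau_M=\Omega(M^8)$. Averaging over the random choices of the method, some fixed sequence $v_1,\dots,v_M$ gives the same lower bound. Since $n+\kappa=O(M^7)$, the result follows for $p=3$.

For $p>3$, append $p-3$ zero objectives before saturating. This adds $p-3$ half-spaces to the cover in Step 3. In Step 4, define $C$ from the points whose additional coordinates are nonnegative, and project it onto the first three coordinates. The rest is unchanged. □

## 6. Computational Analysis

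We report no numerical experiments. This section concerns the cost of selecting the MILPs, since Algorithm 1 works with a list whose length is exponential in $\log\Delta$. For fixed $p$, volume can replace the list.

Put $B=[-2\Delta,2\Delta]^p$. The set $\partial D$ is the weakly nondominated frontier of $D$. Let $N$ be the least number of simplices with union $\partial D\cap B$. Let $V$ be the total number of vertices of the $n$ distinct sets $Q_z$ of Pareto slices.

**Proposition 8.** *Fix $p$. Then $Y_N$ can be computed with $n+O(N\log\Delta)$ MILPs of the form (4), each having $O(1)$ additional rows with coefficients of $O(\log\Delta)$ bits. Apart from the MILPs and slice problems, the time is polynomial in $N$, $V$ and $\log\Delta$. The value of $N$ need not be known.*

*Proof.* Let $U$ be the part of $B$ outside $D_S$ and outside all regions found infeasible so far. Call $\tau$ *admissible* if it is the convex hull of $p+1$ points of $[-3\Delta,3\Delta]^p$ and misses $D_S$. Put

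$$G(\tau)=\tau-\mathbb R^p_{\ge0},\qquad\mu=\sup_{\tau\text{ admissible}}\operatorname{vol}(U\cap G(\tau)).$$

Shifting a lower set by $-\eta\mathbf 1$ loses at most $p\eta(4\Delta)^{p-1}$ of its volume in $B$. A simplex in $B$ that misses $\operatorname{int}D_S$ becomes admissible after an arbitrarily small shift of this kind. So $\operatorname{vol}(U\cap G(\tau))\le\mu$ holds for such simplices too.

*A stopping threshold.* Suppose that $D_S\ne D$. Then $(Q_z\setminus D_S)\cap B$ has nonempty interior for some $z$. It therefore contains an open cell of the arrangement formed by the facet hyperplanes of $B$, of $Q_z$ and of the slices in $S$. This cell lies in $U$, because infeasible regions miss $D$.

The hyperplanes have integer equations with coefficients $\Delta^{O(1)}$. By Cramer's rule, the closure of the cell contains a simplex of volume at least a computable rational $\delta=\Delta^{-O(1)}$. Thus $D_S\neq D$ implies $\mu\ge\delta$.

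*Selecting a region.* If $\operatorname{vol}U=0$, stop. Otherwise triangulate the full-dimensional cells of $U$, in the arrangement of the hyperplanes defining it, into $J$ simplices. This takes polynomial time, and $\mu\ge\operatorname{vol}(U)/J$.

Place in each simplex the affine image of a grid of mesh $1/k$ on the standard simplex. Give its points equal weights summing to the volume of the simplex. The boundary of a convex subset of the unit cube meets $O(k^{p-1})$ grid cubes. So for a suitable $k=O(J)$, every convex set $G$ has weight within $\mu/8$ of $\operatorname{vol}(U\cap G)$.

Admissibility of $\tau$, and membership of a grid point in $G(\tau)$, are first-order conditions of bounded degree in a fixed number of real variables. In this setting, cylindrical algebraic decomposition [3] finds in polynomial time an algebraic sample point for every realizable combination of the conditions. Choose an admissible $\tau$ for which $G(\tau)$ has maximum weight. Then $\operatorname{vol}(U\cap G(\tau))\ge3\mu/4$.

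Round the vertices of $\tau$ down to multiples of $\eta=\delta/(4p(4\Delta)^{p-1})$. The resulting lower set $G$ satisfies $G(\tau)-\eta\mathbf 1\subseteq G\subseteq G(\tau)$. So it misses $D_S$, has $O(1)$ facets of the stated encoding length, and satisfies

$$a:=\operatorname{vol}(U\cap G)\ge\tfrac34\mu-\tfrac14\delta .$$

If $a<\delta/2$, then $\mu<\delta$, so $D_S=D$ and we stop. Otherwise $\delta/4\le a/2$, and hence $a\ge\mu/2$. In this case solve $\mathrm{MILP}(G)$, update $S$ and $U$, and repeat.

*Counting.* At most $n$ MILPs are feasible, by Proposition 2. Put $u=\operatorname{vol}(U\setminus D)$. The segment from any point of $B\setminus D$ to $2\Delta\mathbf 1\in D$ crosses $\partial D$. So the lower sets of the $N$ simplices cover $B\setminus D$. These simplices miss $\operatorname{int}D_S$, which gives $\mu\ge u/N$.

When $\mathrm{MILP}(G)$ is infeasible, we have $U\cap G\subseteq U\setminus D$. Hence $u\ge\delta/2$ beforehand, and $u$ falls to at most $(1-\frac1{2N})u$. The number of infeasible MILPs is therefore at most

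$$1+2N\ln\big(2(4\Delta)^p/\delta\big)=O(N\log\Delta).$$

Only polynomially many hyperplanes occur, each with $O(\log\Delta)$ bits. So all iterations, and the final extraction of $\mathcal{ND}(D_S)$ from the arrangement of the facet hyperplanes, take polynomial time. □

## 7. Conclusion

For rational problems with bounded objectives, we have replaced the segment and gap count in (2) by $O(p^2\log\Delta)$ times the size of a smallest convex certificate, for any number of objectives. Among objective space methods, the dependence on the certificate size is unavoidable. For fixed $p\ge3$, so is the logarithmic factor, up to $\log\log\Delta$.

Two questions remain open here. The first is whether the gap of order $\log\log\Delta$ can be closed. The second is whether $O(n+\kappa)$ MILPs always suffice when $p=2$, a case that Proposition 7 does not cover. The practical performance of the greedy rule also remains to be tested.

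## References

[1] N. Adelgren and D. Bennett. GeDi: Solving multiobjective linear programs via the generalized dichotomic search. Manuscript.

[2] N. Boland, H. Charkhgard, and M. Savelsbergh. A criterion space search algorithm for biobjective mixed integer programming: The triangle splitting method. *INFORMS Journal on Computing*, 27(4):597–618, 2015.

[3] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, pages 134–183. Springer, 1975.

[4] M. Ehrgott. *Multicriteria Optimization*. Springer, second edition, 2005.

[5] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66(4):614–656, 2003.

[6] S. Fallah, T. K. Ralphs, and N. L. Boland. On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785, 2024.

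[7] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, pages 108–117, 1995.

[8] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3):256–278, 1974.

[9] K. Klamroth, R. Lacour, and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European Journal of Operational Research*, 245(3):767–778, 2015.

[10] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390, 1975.

[11] T. Perini, N. Boland, D. Pecin, and M. Savelsbergh. A criterion space method for biobjective mixed integer programming: The boxed line method. *INFORMS Journal on Computing*, 32(1):16–39, 2020.

[12] W. Pettersson and M. Ozlen. Multi-objective mixed integer programming: An objective space algorithm. arXiv:1909.03829, 2019.

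[13] S. A. B. Rasmi and M. Türkay. GoNDEF: An exact method to generate all non-dominated points of multi-objective mixed-integer linear programs. *Optimization and Engineering*, 20:89–117, 2019.

[14] B. Soylu and G. B. Yıldız. An exact algorithm for biobjective mixed integer linear programming problems. *Computers & Operations Research*, 72:204–213, 2016.

[15] J. Sylva and A. Crema. A method for finding the set of non-dominated vectors for multiple objective integer linear programs. *European Journal of Operational Research*, 158(1):46–55, 2004.
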